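\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,epigraph}
\usepackage[round]{natbib}

\newtheorem{assump}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\spn}{span}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\kt}{\widetilde{\kappa}}
\newcommand{\wt}{\widetilde{w}}

\begin{document}

\title{A Short Proof of the Joint Restrictions on Identification Beliefs in Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A researcher who runs an instrumental variables regression cannot choose her beliefs about measurement error, endogeneity, and instrument invalidity one at a time.
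\citet{DGJ} found the sharp identified set that ties the three together.
We give a short, self-contained proof of their theorem under the same assumptions.
Our starting point is that these assumptions constrain the latent treatment and say nothing about its causal effect, so the two can be studied separately.
The bound on measurement error then follows from the Pythagorean theorem, its sharpness from a coin toss, and the formula for instrument invalidity from the coordinates of a unit vector in a plane.
The same argument covers any number of instruments.
\end{abstract}

\epigraph{\itshape ``I have made this one longer only because I have not had the leisure to make it shorter.''}{--- Blaise Pascal, \emph{Provincial Letters}}

\section{Introduction}

Empirical arguments about causality usually rest on several beliefs at once.
An author may hold that selection is positive, that her treatment is measured fairly well, and that her instrument is valid.
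Each claim can be reasonable while the three together are impossible.
\citet{DGJ}, henceforth DGJ, determine exactly which combinations are possible in the model
\begin{align}
  y &= \beta T^* + \x'\boldsymbol{\gamma} + u \label{eq:second}\\
  T^* &= \pi z + \x'\boldsymbol{\eta} + v \label{eq:first}\\
  T &= T^* + \wt. \label{eq:measure}
\end{align}
Here the outcome $y$, the instrument $z$, and the controls $\x$ are observed, while the treatment $T^*$ is seen only through the proxy $T$.
Both $T^*$ and $z$ may be correlated with $u$.
The main theorem of DGJ, stated in their Section 2.3, says that the data bound the amount of measurement error, leave endogeneity free, and determine instrument invalidity as an explicit function of the other two.

The original proof, the only one we know, works with covariance matrices.
It derives five equations linking structural and reduced form moments, and eliminates $\beta$ and $\Var(u)$ to find the formula for instrument invalidity.
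It then computes $\Cor(u,v)$, expresses positive definiteness as an inequality between correlations, substitutes the formula, and solves a quadratic inequality to bound the measurement error.
Sharpness takes a five-step construction whose last step runs this algebra in reverse.

We work with the random variable $T^*$ instead.
The assumptions turn out to be \emph{equivalent} to three simple conditions on $T^*$, none of which mentions $\beta$.
The problem therefore splits in two.
Choosing $T^*$ fixes the measurement error, which is one leg of a right triangle with an observed hypotenuse.
Choosing $\beta$ then slides $u$ along a line, which fixes endogeneity and instrument invalidity.
We need no system of moment equations, no expression for $\Cor(u,v)$, and no quadratic inequality.
Because the first step is an equivalence, the assumptions are examined only once for both halves of the theorem.

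Several ingredients come from DGJ: the parameters, the decomposition \eqref{eq:proj} below, and the idea of building a measurement error from outside noise and the residual of $T$ on the other observables, whose variance they compute.
Our coin toss is a particular choice of their noise, one that makes the verification immediate.
Bounding measurement error by a reverse regression is much older; see \citet{Frisch} and \citet{KL}, and \citet{Guttman} for a related bound on reliability.
The correction for attenuation in \eqref{eq:spearman} goes back to \citet{Spearman}.

Our handling of $\beta$ is related to work on models without measurement error.
\citet{Kiviet} uses assumptions on the correlation between regressor and error to assess exclusion restrictions.
\citet[Lemma 1]{Watson} give a one-to-one correspondence between a confounding correlation and the causal effect, of the kind that appears in Proposition \ref{pro:rho}.
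\citet{FZ} base a sensitivity analysis for regression and instrumental variables on the geometry of projections.
We use none of these results as an input: the proofs need only elementary facts about least squares.

Section \ref{sec:set} sets out the model and the steps of the argument, and Section \ref{sec:conclusion} concludes.
Appendix \ref{sec:proofs} contains the complete proof, and Appendix \ref{sec:additional} treats multiple instruments.

\section{The Identified Set}
\label{sec:set}

We proceed in three steps.
First we restate the assumptions as conditions on $T^*$.
Second we vary $T^*$.
Third we hold $T^*$ fixed and vary $\beta$.

\subsection{Model and Assumptions}

Fix the joint distribution of the observables $(y,T,z,\x)$.
They have finite second moments, and $\x$ contains a constant.
We write $\|A\|^2=\E[A^2]$, write $A_1\perp A_2$ when $\E[A_1A_2]=0$, and identify variables that agree almost surely.
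A \emph{residual} always comes from a population least squares projection.

Let $(\varepsilon,\xi,\zeta)$ be the residuals of $(y,T,z)$ on $\x$.
Denote their covariance matrix by $\Sigma=(s_{ij})$ and their correlations by $r_{ij}$.
As in the theorem of DGJ, we suppose throughout that $\Sigma$ is positive definite and $s_{23}\neq0$.

For a non-constant $T^*$, set $\psi\equiv\Cov(T^*,\wt)/\Var(T^*)$, $\tau\equiv\E[\wt]-\psi\E[T^*]$, and $w\equiv\wt-\tau-\psi T^*$.
This amounts to projecting $T$ on a constant and $T^*$, so $(\tau,\psi,w)$ is the unique triple with
\begin{equation}
  T=\tau+(1+\psi)T^*+w,\qquad w\perp 1,\quad w\perp T^*.
  \label{eq:proj}
\end{equation}
The three assumptions below are those of DGJ.

\begin{assump}[Model]
\label{as:model}
Equations \eqref{eq:second}--\eqref{eq:measure} hold with
(i) $\Cov(\x,u)=\mathbf{0}$;
(ii) $\Cov(\x,v)=\mathbf{0}$ and $\Cov(z,v)=0$;
(iii) $\pi\neq0$;
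(iv) $\E[u]=\E[v]=0$; and
(v) $\Cov(T,T^*)>0$.
\end{assump}

\begin{assump}[Non-differential Measurement Error]
\label{as:nondiff}
$\Cov(A,\wt)=\psi\Cov(A,T^*)$ whenever $A$ is $u$, $z$, or an element of $\x$.
\end{assump}

\begin{assump}
\label{as:pd}
The variables $(u,v,\zeta,w)$ have finite variances, and $(u,v,\zeta)$ has a positive definite covariance matrix.
\end{assump}

Let $\xi^*$ be the residual of $T^*$ on $\x$.
Measurement error, endogeneity, and instrument invalidity are described by
\[
  \kt\equiv\frac{(1+\psi)^2\Var(\xi^*)}{s_{22}},\qquad
  \rho_{u\xi^*}\equiv\Cor(u,\xi^*),\qquad
  \rho_{u\zeta}\equiv\Cor(u,\zeta).
\]
The \emph{sharp identified set} consists of the values that $(\rho_{u\zeta},\rho_{u\xi^*},\kt,\psi,\tau)$ takes across all models that satisfy Assumptions \ref{as:model}--\ref{as:pd} and reproduce the entire distribution of the observables.

\subsection{A Parameterization by the Latent Treatment}

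Parts (i), (ii), and (iv) of Assumption \ref{as:model} say precisely that $u$ is the residual of $y-\beta T^*$ on $\x$, and that $v$ is the residual of $T^*$ on $(z,\x)$.
We may therefore describe a model by a pair $(T^*,\beta)$, where $\beta\in\R$ and $T^*$ is a non-constant, square-integrable variable distributed jointly with the observables.\footnote{No model is lost: $T^*$ is non-constant by Assumption \ref{as:model} (v), and square-integrable by \eqref{eq:first} and Assumption \ref{as:pd}.}
Given any such pair, the two projections define $(\boldsymbol{\gamma},u)$ and $(\pi,\boldsymbol{\eta},v)$, while \eqref{eq:measure} defines $\wt$.
The observables are reproduced automatically.
Taking residuals on $\x$ in \eqref{eq:second} and \eqref{eq:first} gives
\begin{equation}
  u=\varepsilon-\beta\xi^*,\qquad v=\xi^*-\pi\zeta.
  \label{eq:uv}
\end{equation}
What is left of the assumptions can be stated in terms of the linear space
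\[
  V\equiv\spn(y,z,\x)=\spn(\varepsilon,\zeta)\oplus\spn(\x),
\]
where the sum is orthogonal.

\begin{lem}
\label{lem:adm}
The pair $(T^*,\beta)$ satisfies Assumptions \ref{as:model}--\ref{as:pd} if and only if
\begin{equation}
  \psi>-1,\qquad w\perp V,\qquad T^*\notin V.
  \label{eq:adm}
\end{equation}
\end{lem}

We call $T^*$ \emph{admissible} when \eqref{eq:adm} holds.
Since $\psi$ and $w$ depend only on $T$ and $T^*$, an admissible treatment can be paired with any causal effect whatever.

\subsection{Joint Restrictions}

Let $\chi$ be the residual of $T$ on $V$, or equivalently of $\xi$ on $(\varepsilon,\zeta)$.
The formula for the R-squared of a regression on two variables gives
\begin{equation}
  \|\chi\|^2=s_{22}(1-L),\qquad
  L\equiv\frac{r_{12}^2+r_{23}^2-2r_{12}r_{23}r_{13}}{1-r_{13}^2}.
  \label{eq:L}
\end{equation}
Because $\Sigma$ is positive definite, $\chi\neq0$ and $0\le L<1$.
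Our first proposition describes the parameters that depend on $T^*$ alone.

\begin{pro}
\label{pro:kappa}
As $T^*$ ranges over the admissible treatments, $(\kt,\psi,\tau)$ ranges over exactly $(L,1]\times(-1,\infty)\times\R$.
\end{pro}

The bound holds because $w$ is a leg of a right triangle with hypotenuse $\chi$.
To attain a given value of $\kt$, we toss a biased coin and set $w=\chi$ on heads and $w=0$ on tails.
The second proposition describes the parameters that also depend on $\beta$.

\begin{pro}
\label{pro:rho}
Fix an admissible $T^*$.
Then $\kt>r_{12}^2$, the map $\beta\mapsto\rho_{u\xi^*}$ is a bijection from $\R$ onto $(-1,1)$, and for every $\beta$
\begin{equation}
  \rho_{u\zeta}=\rho_{u\xi^*}\,\frac{r_{23}}{\sqrt{\kt}}
  +\sqrt{1-\rho_{u\xi^*}^2}\;\frac{r_{13}\kt-r_{12}r_{23}}{\sqrt{\kt(\kt-r_{12}^2)}}.
  \label{eq:rho}
\end{equation}
\end{pro}

Equation \eqref{eq:rho} is an inner product.
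As $\beta$ varies, $u/\|u\|$ traces a half circle in the plane spanned by $\xi^*$ and $\varepsilon$.
The two fractions are the correlations of $\zeta$ with a pair of perpendicular axes in that plane.
Combining the two propositions gives the theorem.

\begin{thm}[DiTraglia and Garc\'ia-Jimeno]
\label{thm:sharp}
Let $\Sigma$ be positive definite with $s_{23}\neq0$, and let the support of $T^*$ be unrestricted.
Under Assumptions \ref{as:model}--\ref{as:pd}, a point $(\rho_{u\zeta},\rho_{u\xi^*},\kt,\psi,\tau)$ belongs to the sharp identified set if and only if $\psi>-1$, $|\rho_{u\xi^*}|<1$, $\kt\in(L,1]$, and \eqref{eq:rho} holds.\footnote{When defining $L$, DGJ also assert that $L>\max\{r_{12}^2,r_{23}^2\}$. Equality can occur, for instance at $r_{12}=r_{13}=1/2$ and $r_{23}=1/4$. The theorem is unaffected, and we do not use this inequality.}
\end{thm}

DGJ phrase the support hypothesis as ``full support,'' and use it to mean that no support restriction is imposed.
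Our proof also covers the stricter reading under which every candidate $T^*$ must have support $\R$.
Under that reading the theorem can be true only if $T$ has support $\R$, since $\kt=1$ forces $w=0$ in \eqref{eq:proj}.
And if $T$ has support $\R$, so does the treatment we construct in \eqref{eq:coin}: it equals an increasing affine function of $T$ on an event that has positive probability and is independent of $T$.

The conclusion of DGJ about the causal effect needs no further calculation.

\begin{cor}
\label{cor:beta}
In the setting of Theorem \ref{thm:sharp}, every $\beta\in\R$ is compatible with the data.
\end{cor}

\section{Conclusion and Extensions}
\label{sec:conclusion}

The identified set of DGJ records two separate choices.
The latent treatment determines the measurement error, and the causal effect then determines the direction of the structural error within a plane.
Neither step depends on the dimension of $V$.
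For this reason the proof carries over to multiple instruments, an extension that DGJ propose in their conclusion and that we state in Appendix \ref{sec:additional}.
A binary treatment is a different matter.
The restrictions in Theorem \ref{thm:sharp} remain necessary there, but they are no longer sufficient, as DGJ show in their Section 3.

\appendix
\numberwithin{equation}{section}

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:adm}]
Parts (i), (ii), and (iv) of Assumption \ref{as:model} hold for every pair, and all variances are finite.
We take the other requirements in turn.

By \eqref{eq:proj}, $\Cov(T,T^*)=(1+\psi)\Var(T^*)$.
So Assumption \ref{as:model} (v) is equivalent to $\psi>-1$.

Since $\Cov(A,\wt)-\psi\Cov(A,T^*)=\E[Aw]$, Assumption \ref{as:nondiff} says that $w$ is orthogonal to $u$, $z$, and $\x$.
Because $w\perp T^*$, equation \eqref{eq:second} lets us replace $u$ by $y$ in this list.
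So Assumption \ref{as:nondiff} is equivalent to $w\perp V$.

Assumption \ref{as:pd} says that the mean-zero variables $(u,v,\zeta)$ span a space of dimension three.
By \eqref{eq:uv} this space is $\spn(\varepsilon,\xi^*,\zeta)$, and $\varepsilon,\zeta$ are linearly independent.
So Assumption \ref{as:pd} is equivalent to $\xi^*\notin\spn(\varepsilon,\zeta)$, that is, to $T^*\notin V$.

Finally, Assumption \ref{as:model} (iii) follows from $w\perp V$, because \eqref{eq:proj} and \eqref{eq:first} then give
\[
  0\neq s_{23}=\E[T\zeta]=(1+\psi)\E[T^*\zeta]=(1+\psi)\pi s_{33}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:kappa}]
Let $T^*$ be admissible, and let $\chi^*\neq0$ be its residual on $V$.
Since $w\perp V$, taking residuals in \eqref{eq:proj} on $\x$ and on $V$ gives
\begin{equation}
  \xi=(1+\psi)\xi^*+w,\qquad \chi=(1+\psi)\chi^*+w.
  \label{eq:triangles}
\end{equation}
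Both sums are orthogonal, because $w$ is orthogonal to $T^*$ and to $V$.
By the Pythagorean theorem and \eqref{eq:L},
\begin{equation}
  s_{22}(1-\kt)=\|w\|^2<\|\chi\|^2=s_{22}(1-L).
  \label{eq:pyth}
\end{equation}
Hence $L<\kt\le1$.

Conversely, take any $\kt_0\in(L,1]$, $\psi_0>-1$, and $\tau_0\in\R$, and put $t=(1-\kt_0)/(1-L)\in[0,1)$.
Enlarging the probability space if needed, let $B$ be a Bernoulli$(t)$ variable independent of the observables, and define
\begin{equation}
  T^*=\frac{T-\tau_0-B\chi}{1+\psi_0}.
  \label{eq:coin}
\end{equation}
Recall that $\chi\perp V$ and $T-\chi\in V$.
Using independence and $B^2=B$,
\begin{align*}
  \E[B\chi\,A]&=t\,\E[\chi A]=0\quad\text{for all }A\in V,\\
  \E[B\chi\,(T-B\chi)]&=t\,\E[\chi(T-\chi)]=0,\\
  \E[\chi\,(T-B\chi)]&=(1-t)\|\chi\|^2>0.
\end{align*}
Constants lie in $V$, so the first two lines show that $B\chi$ is orthogonal to $V$ and to $T^*$.
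The third shows that $T^*$ is not orthogonal to $\chi$.
Hence $T^*\notin V$, and in particular $T^*$ is non-constant.
Uniqueness in \eqref{eq:proj} now gives $(\tau,\psi,w)=(\tau_0,\psi_0,B\chi)$, so $T^*$ is admissible.
Lastly $\|w\|^2=t\|\chi\|^2=s_{22}(1-\kt_0)$, so $\kt=\kt_0$ by \eqref{eq:pyth}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:rho}]
Since $T^*\notin V$, the variables $\xi^*$ and $\varepsilon$ are linearly independent.
Apply Gram--Schmidt to them, in this order, to obtain an orthonormal pair $e_1,e_2$.
By \eqref{eq:triangles} and $1+\psi>0$, we have $e_1=(\xi-w)/\sqrt{\kt s_{22}}$.
As $w$ is orthogonal to $\varepsilon$ and $\zeta$,
\begin{equation}
  c\equiv\Cor(\varepsilon,e_1)=\frac{r_{12}}{\sqrt{\kt}},\qquad
  \Cor(\zeta,e_1)=\frac{r_{23}}{\sqrt{\kt}}.
  \label{eq:spearman}
\end{equation}
Linear independence gives $|c|<1$, that is, $\kt>r_{12}^2$.
By construction $\varepsilon/\|\varepsilon\|=c\,e_1+\sqrt{1-c^2}\,e_2$, and correlating both sides with $\zeta$ yields
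\begin{equation}
  \Cor(\zeta,e_2)=\frac{r_{13}-c\,r_{23}/\sqrt{\kt}}{\sqrt{1-c^2}}
  =\frac{r_{13}\kt-r_{12}r_{23}}{\sqrt{\kt(\kt-r_{12}^2)}}.
  \label{eq:e2}
\end{equation}

Now consider $u=\varepsilon-\beta\|\xi^*\|e_1$.
Its $e_2$-coordinate is positive and does not depend on $\beta$, while its $e_1$-coordinate takes each real value exactly once as $\beta$ varies.
Therefore
\[
  \frac{u}{\|u\|}=\rho_{u\xi^*}\,e_1+\sqrt{1-\rho_{u\xi^*}^2}\;e_2,
\]
and $\rho_{u\xi^*}$ runs through $(-1,1)$, taking each value exactly once.
Correlating both sides with $\zeta$, and using \eqref{eq:spearman} and \eqref{eq:e2}, gives \eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By Lemma \ref{lem:adm}, the models that satisfy the assumptions and reproduce the observables are exactly the pairs of an admissible $T^*$ and a real $\beta$.
The triple $(\kt,\psi,\tau)$ depends only on $T^*$, and by Proposition \ref{pro:kappa} its range is $(L,1]\times(-1,\infty)\times\R$.
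For each admissible $T^*$, Proposition \ref{pro:rho} shows that varying $\beta$ produces exactly the pairs $(\rho_{u\zeta},\rho_{u\xi^*})$ that satisfy $|\rho_{u\xi^*}|<1$ and \eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:beta}]
An admissible $T^*$ exists by Proposition \ref{pro:kappa}, and Lemma \ref{lem:adm} allows it to be paired with any $\beta$.
\end{proof}

\section{Additional Results}
\label{sec:additional}

Suppose now that there are $m$ instruments.
Then $z$, $\zeta$, and $\pi$ are $m$-vectors, $\pi z$ becomes $\pi'z$ in \eqref{eq:first}, and Assumption \ref{as:nondiff} applies to each element of $z$.

\begin{pro}
\label{pro:multi}
Suppose that $(\varepsilon,\xi,\zeta)$ has a positive definite covariance matrix, that $\Cov(\zeta,\xi)\neq\mathbf{0}$, and that the support of $T^*$ is unrestricted.
Let $L$ be the R-squared of $\xi$ on $(\varepsilon,\zeta)$.
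Under Assumptions \ref{as:model}--\ref{as:pd}, the sharp identified set for $(\rho_{u\zeta_1},\dots,\rho_{u\zeta_m},\rho_{u\xi^*},\kt,\psi,\tau)$ is given by $\psi>-1$, $|\rho_{u\xi^*}|<1$, $\kt\in(L,1]$, and one copy of \eqref{eq:rho} for each $\rho_{u\zeta_j}$, with $r_{13}=\Cor(\varepsilon,\zeta_j)$ and $r_{23}=\Cor(\xi,\zeta_j)$.
\end{pro}

\begin{proof}[Proof of Proposition \ref{pro:multi}]
In the proof of Lemma \ref{lem:adm}, dimension three becomes $m+2$, and the last display becomes $\mathbf{0}\neq\Cov(\zeta,\xi)=(1+\psi)\Var(\zeta)\pi$.
The proof of Proposition \ref{pro:kappa} uses $L$ only through $\|\chi\|^2=s_{22}(1-L)>0$, which still holds.
The proof of Proposition \ref{pro:rho} applies to each $\zeta_j$ with the same $e_1$ and $e_2$.
The three results combine as in the proof of Theorem \ref{thm:sharp}.
\end{proof}

\end{document}
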